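# A LOWER BOUND ON THE RELAXATION COMPLEXITY OF NONCONVEX QUADRATIC OPTIMIZATION IN A DETERMINISTIC ORACLE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many convex subproblems are needed to minimize a quadratic function with at most $q$ negative eigenvalues over $m$ convex quadratic constraints, to relative accuracy $\varepsilon$ and in arbitrary dimension. We consider deterministic algorithms that know the objective and the Dikin ellipsoid, and otherwise access the constraints only through convex subproblems. For fixed $m\ge2$ and small $\varepsilon$, we prove that the order of $q\log^{2m-2}(1/\varepsilon)$ subproblems are necessary, for every $q\ge1$. When only subproblems are counted, this bound is attained for objectives of rank $O(q)$. For objectives of arbitrary rank it is attained within a factor $O(\log^2(1/\varepsilon))$.

**Keywords.** Dikin ellipsoid; Global optimization; Lower bound; Relaxation complexity.

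**2020 Mathematics Subject Classification.** 90C20, 90C26, 90C60.

## 1. Introduction

Consider the problem

$$\text{(QCQP)}\qquad \min\ f(x)=x^TGx+2g^Tx\quad\text{s.t.}\quad x\in\Omega:=\{x\in\mathbb R^n:\ c_i(x)\le0,\ i=1,\dots,m\},$$

where $c_i(x)=x^TA_ix+2a_i^Tx+\varsigma_i$ with $A_i\succeq0$. The symmetric matrix $G$ has at least one and at most $q$ negative eigenvalues. The set $\Omega$ is bounded and has a strictly feasible point. The problem is NP-hard already for $q=1$ [11], and for a product of two linear functions [9].

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\Omega$. A point $\hat x\in\Omega$ is an *$\varepsilon$-approximate solution* if $f(\hat x)-f_{\min}\le\varepsilon(f_{\max}-f_{\min})$. Zhang and Xia [15] call the number of convex subproblems used to find such a point the *relaxation complexity*. They combined Vavasis's algorithm [13] with the Dikin ellipsoid [6, 14] and obtained the dimension-free bound

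$$\left\lceil\sqrt{(m^2+m)q/\varepsilon}\,\right\rceil^q. \tag{1.1}$$

The sharp Dikin radii in [16] allow $m^2+m$ to be replaced by $m^2$, which leaves the factor $\varepsilon^{-q/2}$ unchanged. Related partitioning algorithms appear in [3, 5]. We know of no published lower bound for a fixed number of constraints.

Such a bound must restrict access to the data. For fixed $m$, algebraic methods [1, 2, 7] read the matrices $A_i$ and solve (QCQP) to any tolerance in polynomial time, without any convex subproblem. We keep the access used for (1.1): the algorithm knows $f$ and the exact Dikin ellipsoid, and learns everything else from convex subproblems. It is deterministic, may choose the subproblems adaptively, and may compute freely between them.

Let $N(m,q,r,\varepsilon)$ be the least number of subproblems that suffices in every dimension when $\operatorname{rank}G\le r$, where $r=\infty$ is allowed. We prove that for $m\ge2$, $q\ge1$, $r\ge q+1$ and $\varepsilon\le\varepsilon_0$,

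$$C_1\,q\log^{2m-2}\frac1\varepsilon\ \le\ N(m,q,r,\varepsilon)\ \le\ C_2\min\left\{r\log^{2m-2}\frac1\varepsilon,\ \ q\log^{2m}\frac1\varepsilon\right\}, \tag{1.2}$$

where $C_1,C_2,\varepsilon_0>0$ depend only on $m$. The order is therefore exact when $r=O(q)$. In that case each further constraint costs a factor $\log^2(1/\varepsilon)$, even with a single negative eigenvalue. For fixed $m$ and $\varepsilon\le\varepsilon_0$, the growth in $q$ is linear. Within this model, that answers the question on high nonconvex rank raised in [15].

The main contribution is the lower bound. It needs an instance whose nearly optimal solutions have Lagrange multipliers spread over all $m-1$ ratios, although $f$ may be nonconvex in one direction only. The construction borrows three general ideas: rapidly decreasing weights under a product objective [9], iteration of an oscillating map [12], and the resisting oracle [10]. The upper bound is included to show sharpness. It adapts the dyadic approximation argument of Cohen, Dahmen, Dolbeault and Somacal [4], who obtained the same exponent in an upper bound for reduced models of diffusion equations.

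Section 2 defines the model. Section 3 constructs the instance, and Section 4 derives the lower bound. Section 5 proves the upper bound, and Section 6 lists what remains open.

Constants hidden in $O(\cdot)$ depend only on $m$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for Hilbert space and operator norms. We put $c=(c_1,\dots,c_m)$ and $\operatorname{sinc}t=(\sin t)/t$. The unit vectors of $\mathbb R^q$ are $e_1,\dots,e_q$. For $\alpha\in\mathbb R^q$, we write $v\otimes\alpha=(\alpha_1v,\dots,\alpha_qv)$.

## 2. A CONVEX SUBPROBLEM ORACLE

Let $x_d$ be the minimizer of $L(x)=-\sum_i\log(-c_i(x))$. The Dikin ellipsoids $E(\rho)=\{x:(x-x_d)^T\nabla^2L(x_d)(x-x_d)\le\rho^2\}$ satisfy [6, 14]

$$E(1)\subseteq\Omega\subseteq E\big(\sqrt{m^2+m}\big). \tag{2.1}$$

An algorithm receives $n,m,\varepsilon,f,x_d$ and $\nabla^2L(x_d)$. In each call it chooses a nonempty closed convex set $\mathcal C\subseteq\mathbb R^n$ and convex functions $\Phi,\Psi:\mathbb R^n\times\mathbb R^m\to\mathbb R$ that are nondecreasing in the last $m$ variables. The oracle returns a solution $x$ of

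$$\text{(SP)}\qquad\min\ \Phi(x,c(x))\quad\text{s.t.}\quad\Psi(x,c(x))\le0,\ \ x\in\mathcal C.$$

If (SP) is infeasible, it returns a minimizer $x$ of $\Psi(x,c(x))$ over $\mathcal C$ instead. In both cases it also returns all $c_i(x)$ and $\nabla c_i(x)$. A call is allowed only if the relevant minimum is attained.

The output must be an $\varepsilon$-approximate solution for every instance and every valid sequence of answers. The number $N(m,q,r,\varepsilon)$ is the smallest worst-case number of calls of such a deterministic algorithm.

**Remark 2.1.** The algorithm behind (1.1) is of this form. Its sets $\mathcal C$ are grid cells, $\Phi$ is a convex underestimator of $f$, and $\Psi(x,v)=\max_iv_i$. Adaptive branching and Lagrangian or penalty subproblems are also covered. Semidefinite liftings built from the entries of the $A_i$ are not covered.

**Lemma 2.2.** *Let $x$ be a valid answer to a call for the constraints $c$. Let $c'_i$ be quadratic functions with $c'_i(x)=c_i(x)$, $\nabla c'_i(x)=\nabla c_i(x)$ and $\nabla^2c'_i\succeq\frac12\nabla^2c_i$. Then $x$ is a valid answer to the same call for $c'$.*

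*Proof.* Let $y\in\mathcal C$ and $w=(x+y)/2$. Expansion at $x$ gives $c(w)\le(c'(x)+c'(y))/2$. Hence

$$\Phi(w,c(w))\le\tfrac12\Phi(x,c'(x))+\tfrac12\Phi(y,c'(y)),$$

and the same holds for $\Psi$. Suppose (SP) is feasible for $c$. If $y$ were feasible and better than $x$ for $c'$, then $w$ would be feasible and better than $x$ for $c$, which is impossible. If (SP) is infeasible for $c$, the inequality for $\Psi$ shows that $x$ also minimizes $\Psi(\cdot,c'(\cdot))$, with the same positive value. $\square$

## 3. AN INSTANCE WITH MANY NEARLY OPTIMAL SOLUTIONS

Fix $m\ge2$, $q\ge1$ and an integer $\ell\ge4$. The instance consists of blocks $j=2,\dots,m$, and block $j$ enters the first $j$ constraints. Block 2 creates a hyperbola of optimal points. Each later block makes one more multiplier oscillate along this hyperbola, while the objective stays almost constant. We work in a Hilbert space here and pass to finite dimension in Section 4.

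Let $H_j=\{y\in\mathbb R^j:\sum_iy_i=0\}$. On $H_j$ put

$$Z(y)=\sum_{i=1}^je^{y_i},\qquad\kappa_i(y)=e^{y_i/2}/Z(y).$$

Scale Lebesgue measure on $H_j$ so that $\int Z^{-1}=j$. Since $\sum_i\kappa_i^2=Z^{-1}$, symmetry gives $\|\kappa_i\|=1$. Let $W_j$ be the space of all $u\in L^2(H_j)^j$ for which $\sum_ie^{y_i/2}u_i(y)$ is constant almost everywhere. Denote this constant by $\mu(u)$.

For $\xi\in\mathbb R^j$, let $\bar\xi$ be the mean of its entries and let $\xi^\circ=\xi-\bar\xi(1,\dots,1)\in H_j$. Define

$$U_i(\xi)=e^{-\xi_i/2}\kappa_i(\cdot-\xi^\circ),\qquad i=1,\dots,j.$$

Note that $e^{\xi_i}U_i(\xi)(y)=e^{\bar\xi/2}e^{y_i/2}/Z(y-\xi^\circ)$. It follows that $U(\xi)\in W_j$ and, for all $u\in W_j$,

$$\|U_i(\xi)\|^2=e^{-\xi_i},\qquad\mu(U(\xi))=e^{-\bar\xi/2},\qquad\sum_{i=1}^je^{\xi_i}\langle U_i(\xi),u_i\rangle=je^{\bar\xi/2}\mu(u). \tag{3.1}$$

Put $B(t)=e^{-\ell}+\sin^2(\pi\ell t)$. We call a function of $t$ *admissible* if it has one of the forms

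$$e^{-pt^2/\ell+bt}B(t)^{p'}\qquad\text{or}\qquad\operatorname{sinc}^2\big(4m\ell(t-t_0)\big),$$

where $p\ge1$ and $p'\ge0$ are integers, $b$ and $t_0$ are real, and $p,p',|b|=O(1)$.

**Lemma 3.1.** *Let $F_2,\dots,F_j$ be admissible and let $i\le j$. There is $h\in L^2(H_j)$ with $\|h\|\le e^{O(\ell)}$ such that*

$$\langle h,\kappa_i(\cdot-\xi^\circ)\rangle=F_2(\xi_2)\cdots F_j(\xi_j)\qquad\text{for all }\xi\in\mathbb R^j\text{ with }\xi_1=-\xi_2.$$

*Proof.* The substitution $v_l=e^{y_l}/Z(y)$ maps $H_j$ onto the open simplex. It turns $dy$ into a constant multiple of $dv/\prod_lv_l$, and $\kappa_i$ into $\prod_lv_l^{\gamma_l}$, where $\gamma_i=\frac12+\frac1{2j}$ and $\gamma_l=\frac1{2j}$ for $l\ne i$. Dirichlet's integral gives the Fourier transform

$$\hat\kappa_i(\tau)=\text{const}\cdot\prod_l\Gamma(\gamma_l-\mathrm i\tau_l),\qquad\tau\in H_j.$$

By Stirling's formula, $|\hat\kappa_i(\tau)|\ge e^{-O(1+|\tau|)}$.

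An admissible function of the first form is a combination, with bounded coefficients, of $O(1)$ functions $e^{-pt^2/\ell+(b+\mathrm i\tau_0)t}$ with $|\tau_0|=O(\ell)$. Their Fourier transforms have modulus

$$\sqrt{\pi\ell/p}\,\exp\big(\ell(b^2-(\tau-\tau_0)^2)/(4p)\big).$$

A function of the second form has a bounded transform supported in $|\tau|\le8m\ell$. In both cases $\int|\hat F_l(\tau)|^2e^{R|\tau|}d\tau\le e^{O(\ell)}$ whenever $R=O(1)$.

The map $\xi\mapsto\xi^\circ$ is a linear bijection from $\{\xi_1=-\xi_2\}$ onto $H_j$. So $F=\prod_lF_l$ can be regarded as a function on $H_j$. Define the real function $h$ by $\hat h(\tau)=\hat F(\tau)/\hat\kappa_i(-\tau)$. Plancherel's theorem gives $\|h\|\le e^{O(\ell)}$. The two sides of the claimed identity are continuous and have the same Fourier transform, so they are equal. $\square$

We next define a curve of logarithmic multipliers. For $\theta\in\mathbb R$, let $\xi_1=-\theta$, $\xi_2=\theta$ and $\beta_2=1$. For $2\le j<m$, let

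$$\xi_{j+1}=-2(j+1)\log B(\xi_j),\qquad\beta_{j+1}=\beta_j\,e^{-(\xi_2^2+\dots+\xi_j^2)/\ell}. \tag{3.2}$$

Then $|\xi_j|\le2m\ell$ for $j\ge3$. Put $V^{(j)}(\theta)=\beta_jU(\xi_1,\dots,\xi_j)\in W_j$. By (3.1) and (3.2),

$$\mu(V^{(j+1)})=\beta_{j+1}e^{-(\xi_1+\dots+\xi_j)/(2j+2)}B(\xi_j),\qquad\|V_i^{(j+1)}\|^2=\beta_{j+1}^2e^{-\xi_i},$$

where $e^{-\xi_{j+1}}=B(\xi_j)^{2j+2}$. After division by $\beta_je^{-\xi_1/2}$, each right-hand side is a product of admissible functions of $\xi_2,\dots,\xi_j$. Lemma 3.1 therefore gives linear functionals $T^j_0,\dots,T^j_{j+1}$ on $W_j$, of the form $u\mapsto\langle h,u_1\rangle$, such that for all $\theta$,

$$T^j_0V^{(j)}(\theta)=\mu(V^{(j+1)}(\theta)),\qquad T^j_iV^{(j)}(\theta)=\|V_i^{(j+1)}(\theta)\|^2\quad(1\le i\le j+1). \tag{3.3}$$

Let $M_0=e^{O(\ell)}$ bound all their norms.

The next lemma shows that the last block takes many linearly independent values.

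**Lemma 3.2.** *There is a set $\Theta\subset[2,4\ell]$ of $K:=\ell^{2m-2}$ points such that, for $\Theta'\in\{\Theta,-\Theta\}$, $i\in\{1,2\}$ and all real $\gamma_\theta$,*

$$\Big\|\sum_{\theta\in\Theta'}\gamma_\theta V^{(m)}_i(\theta)\Big\|\ge e^{-O(\ell)}\sum_{\theta\in\Theta'}|\gamma_\theta|.$$

*Proof.* Consider the $\ell^2$ intervals $I_\nu=[2\nu/\ell,(2\nu+1)/\ell]$ with $\ell\le\nu<\ell+\ell^2$. They lie in $[2,4\ell]$. On each of them $B$ takes all values in $[e^{-\ell},1]$, so the image of $I_\nu$ under $-2(j+1)\log B$ contains $[0,6\ell]$. For each tuple $(\nu_2,\dots,\nu_m)$, successive preimages give a $\theta$ with $\xi_j(\theta)\in I_{\nu_j}$ for all $j\ge2$. Let $\Theta$ contain one such $\theta$ for each tuple. Since $B$ is even, replacing $\theta$ by $-\theta$ leaves $\xi_3,\dots,\xi_m$ unchanged.

We now use a diagonal dominance argument in the manner of Ingham [8]. For $\theta\in\Theta'$ write $\gamma_\theta V_i^{(m)}(\theta)=\gamma'_\theta\kappa_i(\cdot-\xi^\circ(\theta))$. Then $|\gamma'_\theta|\ge e^{-O(\ell)}|\gamma_\theta|$. Let $\theta_0$ maximize $|\gamma'_\theta|$, and let $h$ be given by Lemma 3.1 for

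$$F(\xi)=\prod_{j=2}^m\operatorname{sinc}^2\big(4m\ell(\xi_j-\xi_j(\theta_0))\big).$$

The distance between $I_\nu$ and $I_{\nu'}$ is at least $|\nu-\nu'|/\ell$. Thus

$$\sum_{\theta\ne\theta_0}F(\xi(\theta))\le\Big(1+2\sum_{k\ge1}(4mk)^{-2}\Big)^{m-1}-1\le\frac12.$$

Hence $|\langle h,\sum_\theta\gamma_\theta V_i^{(m)}(\theta)\rangle|\ge|\gamma'_{\theta_0}|/2$. The claim follows because $\|h\|$ and $K$ are at most $e^{O(\ell)}$. $\square$

We can now define the instance. Let $D\ge1$ be a sufficiently large constant depending only on $m$. The constants in $O(\cdot)$ will not depend on $D$. Set

$$\eta=e^{-D^2\ell},\qquad\delta_j=\eta^{\,1-2^{2-j}},\qquad\rho=4(m^3M_0^2+m+66)\,\eta.$$

Thus $\delta_2=1$, $\delta_j\ge\eta$ and $\delta_{j+1}^2=\eta\delta_j$. The last relation keeps the error from each link between blocks near $\eta$, far below the weight $\delta_m$ of the last block.

The variable is $x=(s_1,s_2,u^{(2)},\dots,u^{(m)})$, with $s=(s_1,s_2)\in\mathbb R^2$ and $u^{(j)}\in W_j^q$. So $u^{(j)}$ consists of $q$ elements of $W_j$, which we call copies. We write $u_i^{(j)}\in L^2(H_j)^q$ for the $i$-th components of all copies. The functionals $\mu$ and $T_i^j$ act on each copy, and so take values in $\mathbb R^q$.

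Let $\vartheta=1$ if $q=1$, and $\vartheta=1/\sqrt2$ otherwise. Write $\alpha=\mu(u^{(2)})$, and restrict $x$ to the affine space

$$\alpha_1=\vartheta,\qquad\mu(u^{(j+1)})=T_0^ju^{(j)}\quad(2\le j<m). \tag{3.4}$$

Put $b_i^{(2)}=s_i$. For $j\ge3$, let $b_i^{(j)}$ be the first entry of $T_i^{j-1}u^{(j-1)}/\vartheta$. Let $\rho_1=\rho_2=\rho$, and $\rho_i=0$ for $i\ge3$. Define

$$f(x)=s_1s_2-2|\alpha|^2+1,\qquad c_i(x)=\sum_{j=\max\{i,2\}}^m\delta_j\big(\|u_i^{(j)}\|^2-b_i^{(j)}\big)+\rho_i|s|^2-\eta. \tag{3.5}$$

The functions $c_1,\dots,c_m$ are convex and quadratic. The constant in $f$ does not affect which points are $\varepsilon$-approximate.

**Lemma 3.3.** *If $x$ satisfies* (3.4) *and $c(x)\le0$, then $f(x)\ge-e^{O(D\ell)}\eta$.*

*Proof.* Let $t=|\alpha|^2\ge1/2$. We choose $\theta$ as follows, and set $\lambda_1=e^{-\theta}$, $\lambda_2=e^\theta$ and $\Lambda=e^{|\theta|}$. If $\max\{s_1,s_2\}\le t$, take $\theta=0$. Otherwise take $\theta$ so that $\lambda_is_i=t$ for an index $i$ of the larger $s_i$. In the second case $\Lambda\le2|s|$. In both cases

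$$t(\lambda_1s_1+\lambda_2s_2)\le s_1s_2+t^2. \tag{3.6}$$

Indeed, (3.6) reads $(t-s_1)(t-s_2)\ge0$ in the first case and is an equality in the second. We claim that

$$\lambda_1s_1+\lambda_2s_2\ge2t-\mathcal E,\qquad\text{where}\quad\mathcal E=m^2\sqrt\eta\,|t-1|+te^{O(D\ell)}\eta. \tag{3.7}$$

For any $\lambda_3,\dots,\lambda_m>0$, put $S_j=\sum_{i\le j}\lambda_i(\|u_i^{(j)}\|^2-b_i^{(j)})$. Feasibility gives

$$0\ge\sum_i\lambda_ic_i(x)\ge\sum_{j=2}^m\delta_jS_j+\Lambda\rho|s|^2-\eta\sum_i\lambda_i. \tag{3.8}$$

Let $d^{(2)}=u^{(2)}-V^{(2)}(\theta)\otimes\alpha$. Then $\mu(d^{(2)})=0$, so (3.1) gives

$$S_2\ge2t-\lambda_1s_1-\lambda_2s_2+\|d^{(2)}\|^2/\Lambda. \tag{3.9}$$

*Case 1: $|\theta|\le D\ell$.* Take $\lambda_i=e^{\xi_i(\theta)}$ and $d^{(j)}=u^{(j)}-V^{(j)}(\theta)\otimes\alpha$. For $j\ge3$, (3.3) and (3.4) give $\mu(d^{(j)})=T_0^{j-1}d^{(j-1)}$. With $\bar\xi$ the mean of $\xi_1,\dots,\xi_j$, (3.1) and (3.3) yield

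$$S_j=\sum_{i\le j}\lambda_i\|d_i^{(j)}\|^2+j\beta_j^2(t-1)+2j\beta_je^{\bar\xi/2}\alpha^TT_0^{j-1}d^{(j-1)}-\frac1\vartheta\sum_{i\le j}\lambda_i\big(T_i^{j-1}d^{(j-1)}\big)_1.$$

All $|\xi_i|$ are $O(D\ell)$. Hence, for some $M=e^{O(D\ell)}$ with $M\ge\Lambda$,

$$S_j\ge\|d^{(j)}\|^2/M-M\sqrt t\,\|d^{(j-1)}\|-m|t-1|.$$

For every real $v$, we have $\delta_jv^2/M-\delta_{j+1}M\sqrt t\,v\ge-M^3t\eta/4$. Apply this with $v=\|d^{(j)}\|$ for $2\le j<m$, and note that $\delta_j\le\sqrt\eta$ for $j\ge3$. Then (3.8) and (3.9) give (3.7).

*Case 2: $|\theta|>D\ell$.* Take $\lambda_i=1$ for $i\ge3$ and $d^{(j)}=u^{(j)}$ for $j\ge3$. For $j\ge4$,

$$S_j\ge\|d^{(j)}\|^2/\Lambda-2mM_0\Lambda\|d^{(j-1)}\|.$$

By (3.3), the same bound holds for $j=3$ after subtracting from its right-hand side the quantity

$$\sum_{i\le3}\lambda_i\|V_i^{(3)}(\theta)\|^2=e^{-2\theta^2/\ell}\big(2+B(\theta)^6\big)\le66\eta.$$

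Now $\delta_jv^2/\Lambda-2mM_0\Lambda\delta_{j+1}v\ge-m^2M_0^2\Lambda^3\eta$. So (3.8) and (3.9) give

$$\lambda_1s_1+\lambda_2s_2\ge2t+\Lambda\rho|s|^2-(m^3M_0^2+m+66)\Lambda^3\eta\ge2t,$$

where the last step uses $\Lambda\le2|s|$ and the definition of $\rho$. This proves (3.7).

By (3.6) and (3.7), $f(x)\ge(t-1)^2-t\mathcal E$. For $t\le2$, completing the square in $|t-1|$ shows that this is at least $-m^4\eta-e^{O(D\ell)}\eta$. For $t\ge2$ we have $t\le2(t-1)$, so it is at least $(t-1)^2(1-2m^2\sqrt\eta-e^{O(D\ell)}\eta)$. This is nonnegative for large $D$. $\square$

## 4. A RESISTING ORACLE BASED LOWER BOUND

We first make the instance finite-dimensional. If $q=1$, let $\mathcal P=\{1\}$ and $\alpha^{(1)}=e_1$. Otherwise, let $\mathcal P=\{2,\dots,q\}$ and $\alpha^{(p)}=(e_1+e_p)/\sqrt2$. In both cases $|\mathcal P|\ge q/2$. For $\theta\in\Theta\cup-\Theta$ and $p\in\mathcal P$, define the point $x(\theta,p)$ by

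$$s=(e^\theta,e^{-\theta}),\qquad u^{(j)}=V^{(j)}(\theta)\otimes\alpha^{(p)}.$$

By (3.1) and (3.3), this point satisfies (3.4), $f=0$ and $c_i=\rho_i|s|^2-\eta$.

Let $X$ be the smallest affine space that contains these points and is invariant under translations of $s$. Identify $X$ with $\mathbb R^n$, and call the restriction of (3.5) to $X$ the *base instance*. Since $\alpha_1$ is constant, its matrix $G$ has one positive eigenvalue and between one and $q$ negative eigenvalues. In particular, $\operatorname{rank}G\le q+1$.

Put $\omega=2\rho(e^{4\ell}+2)^2=e^{O(\ell)}\eta$, which is at most 1 for large $D$. If $s_1$ and $s_2$ in $x(\theta,p)$ are each changed by at most 2, then $\rho|s|^2\le\omega$. So adding $\omega$ to both gives a strictly feasible point. Moreover, in the Hilbert norm,

$$\sum_ic_i(x)\ge\eta\|x\|^2-e^{O(\ell)}\|x\|-m\eta, \tag{4.1}$$

so the feasible set is bounded. The base instance is therefore an instance of (QCQP).

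Let $\varepsilon\le\eta^4$. Suppose that a correct algorithm makes at most $N$ calls, where $N+1\le qK/4$. Run it on the base instance, and let $\hat x$ be its output. Since $\hat x$ is feasible, Lemma 3.3 gives

$$f(\hat x)\ge-e^{O(D\ell)}\eta. \tag{4.2}$$

We construct a second instance that produces the same run and has a much smaller minimum.

Call $x_d$ and the points returned by the oracle the *visited points*. Put $\sigma_l=-c_l(x_d)>0$. Write $\{i,i'\}=\{1,2\}$ with $\sigma_i\ge\sigma_{i'}$. Take $\Theta'=\Theta$ if $i=2$, and $\Theta'=-\Theta$ if $i=1$. At every $x(\theta,p)$ with $\theta\in\Theta'$ we then have $\xi_i\ge2$ and $s_{i'}-s_i\ge1$.

Let $\Pi$ be the orthogonal projection of $L^2(H_m)^q$ onto the copies indexed by $\mathcal P$. Let $Y$ be the span of the vectors $\Pi u_i^{(m)}$ at the visited points. Then $\dim Y\le|\mathcal P|K/2$. By Lemma 3.2, the mutually orthogonal spaces

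$$Y_p=\operatorname{span}\{V_i^{(m)}(\theta)\otimes e_p:\ \theta\in\Theta'\},\qquad p\in\mathcal P,$$

have dimension $K$. Choose an orthonormal basis in each. The squared norms of the projections of these $|\mathcal P|K$ vectors onto $Y$ sum to at most $\dim Y$. Hence one of them has distance at least $1/2$ from $Y$.

By Lemma 3.2, that vector is a combination of the $V_i^{(m)}(\theta)\otimes e_p$ whose coefficients have absolute sum at most $e^{O(\ell)}$. So some $V_i^{(m)}(\theta)\otimes e_p$ has distance at least $e^{-O(\ell)}$ from $Y$. Fix this pair $(\theta,p)$. Let $h$ be the normalized component of $V_i^{(m)}(\theta)\otimes e_p$ orthogonal to $Y$, so that $\Pi h=h$. Define

$$\psi(x)=\tfrac12\delta_m\langle h,u_i^{(m)}\rangle^2,\qquad c'_i=c_i-\psi,\qquad c'_{i'}=c_{i'}+\frac{\sigma_{i'}}{\sigma_i}\psi.$$

Leave $f$ and the other constraints unchanged.

We have $\nabla^2c'_l\succeq\frac12\nabla^2c_l$ for all $l$. The bound (4.1) holds for $c'$ with $\eta\|x\|^2/2$ in place of $\eta\|x\|^2$. So all points feasible for $c'$ satisfy $\|x\|\le e^{O(\ell)}/\eta$. Also $|\alpha|\le\|u^{(2)}\|$, by (3.1) with $\xi=0$. For large $D$, the extreme values of the new instance thus satisfy

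$$f'_{\max}-f'_{\min}\le e^{O(\ell)}\eta^{-2}<\eta^{-3}. \tag{4.3}$$

The function $\psi$ and its gradient vanish at all visited points. Therefore $x_d$ is strictly feasible for $c'$ and minimizes the new barrier. The Hessian of the barrier at $x_d$ changes by

$$-\frac{\nabla^2\psi}{\sigma_i}+\frac{\sigma_{i'}}{\sigma_i}\cdot\frac{\nabla^2\psi}{\sigma_{i'}}=0.$$

So the algorithm receives the same input for both instances. By Lemma 2.2 it can receive the same answers, and then it outputs $\hat x$ again.

Let $\Delta=\psi(x(\theta,p))$. We have $\Pi(V_i^{(m)}(\theta)\otimes\alpha^{(p)})=\vartheta V_i^{(m)}(\theta)\otimes e_p$ and $\|V_i^{(m)}(\theta)\|\le1$. Hence

$$\delta_me^{-O(\ell)}\le\Delta\le1.$$

In $x(\theta,p)$, replace $s_i$ by $s_i-\Delta+\omega$ and $s_{i'}$ by $s_{i'}+\Delta+\omega$. The resulting point is feasible for $c'$, and its objective value is

$$-\Delta(s_{i'}-s_i)-\Delta^2+\omega(s_1+s_2)+\omega^2\le-\Delta+e^{O(\ell)}\eta.$$

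Together with (4.2), this gives

$$f(\hat x)-f'_{\min}\ge\eta\left(e^{2^{2-m}D^2\ell-O(\ell)}-e^{O(D\ell)}\right)\ge\eta$$

for all $\ell\ge4$, once $D$ is large enough in terms of $m$. By (4.3) and $\varepsilon\le\eta^4$, the point $\hat x$ is not an $\varepsilon$-approximate solution of the new instance.

This contradiction shows that $N>qK/4-1\ge q\ell^{2m-2}/8$. Given $\varepsilon\le e^{-16D^2}$, we take $\ell=\lfloor\log(1/\varepsilon)/(4D^2)\rfloor$ and obtain the main result.

**Theorem 4.1.** *For every $m\ge2$ there are $C_1,\varepsilon_0>0$ such that, for all $q\ge1$ and $0<\varepsilon\le\varepsilon_0$, every deterministic algorithm in the model of Section 2 needs at least*

$$C_1\,q\log^{2m-2}(1/\varepsilon)$$

*convex subproblems in the worst case to find an $\varepsilon$-approximate solution of* (QCQP)*. This holds even if $G$ has at most $q$ negative eigenvalues and exactly one positive eigenvalue.*

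**Remark 4.2.** The hard instances have $n\le2qK+1$ variables. Any instance is revealed completely by $n+1$ calls in which $\mathcal C$ is a single point. So on this family no algorithm in the model saves more than a constant factor over reconstructing all the constraints.

## 5. AN INTERPOLATION BASED APPROXIMATION ALGORITHM

We now show that the exponent in Theorem 4.1 cannot be raised for objectives of bounded rank. The approximation step follows the dyadic scheme of [4].

Choose coordinates with $x_d=0$ and $\nabla^2L(0)=I$. One call with $\mathcal C=\{0\}$ gives all $\varsigma_i$ and $a_i$. Rescale the constraints so that $\varsigma_i=-1$. Then

$$2\sum_{i=1}^mA_i+4\sum_{i=1}^ma_ia_i^T=I. \tag{5.1}$$

Drop the constant term of $f$ and scale it so that $\max\{\|G\|,|g|\}=1$. By (2.1), $\Omega$ contains the unit ball, which gives $f_{\max}-f_{\min}\ge1$. Also $\Omega$ lies in the ball of radius $m+1$. On the ball of radius $m+2$, the functions $f$ and $c_i$ and their gradients are $O(1)$.

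We treat two variants together. In the first, $k=m$ and $A_{m+1}=0$. In the second, $k=m+1$ and $A_{m+1}$ is the positive semidefinite part of $G$. Let $S$ be spanned by $g,a_1,\dots,a_m$ and the range of $G-A_{m+1}$. Its dimension is $O(r)$ in the first variant and $O(q)$ in the second. For $z\in S$, the function $f(x)-x^TA_{m+1}x$ is constant on $z+S^\perp$.

Let $P$ be the orthogonal projection onto $S^\perp$, and put $A(\lambda)=\sum_{i\le k}\lambda_iA_i$. By (5.1), $\sum_{i\le m}A_i=I/2$ on $S^\perp$. So for $\lambda>0$ the minimizer of $x^TA(\lambda)x$ over $z+S^\perp$ is unique and equals

$$x(\lambda,z)=z-\big(PA(\lambda)|_{S^\perp}\big)^{-1}PA(\lambda)z. \tag{5.2}$$

One call finds this point, since each $a_i^Tx$ is constant on $z+S^\perp$. The point is linear in $z$ and does not change when $\lambda$ is scaled.

We first show that some point (5.2) is nearly optimal. Let $x^*$ solve (QCQP), let $0<\eta\le1/2$, and put $y=(1-\eta)x^*$. Then $c_i(y)\le-\eta$ and $f(y)\le f_{\min}+O(\eta)$. Let $z$ be the projection of $y$ onto $S$, and put

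$$c_{m+1}(x)=x^TA_{m+1}x-y^TA_{m+1}y-\eta.$$

Let $\tilde x$ minimize $-\sum_{i\le k}\log(-c_i)$ over $z+S^\perp$, and set $\lambda_i=-1/c_i(\tilde x)$. Then $\tilde x$ minimizes $\sum_{i\le k}\lambda_ic_i$ over $z+S^\perp$. So $\tilde x=x(\lambda,z)$ and

$$-k=\sum_{i\le k}\lambda_ic_i(\tilde x)\le\sum_{i\le k}\lambda_ic_i(y)\le-\eta\sum_{i\le k}\lambda_i.$$

Thus $\lambda_i\le k/\eta$, that is, $c_i(\tilde x)\le-\eta/k$. Also $1/\lambda_i=O(1)$ and $f(\tilde x)\le f(y)+\eta$.

Take $\eta$ to be a sufficiently small multiple of $\varepsilon$, depending only on $m$. Then every point within distance $\eta^2$ of $\tilde x$ is an $\varepsilon$-approximate solution. After scaling to $\lambda_1=1$, the other multipliers lie in $[2^{-J},2^J]$ for a known integer $J=O(\log(1/\eta))$.

Split $[2^{-J},2^J]^{k-1}$ into $(2J)^{k-1}$ dyadic boxes $\prod_{i\ge2}[b_i,2b_i]$. On the complex polydisc $|\lambda_i-3b_i/2|\le b_i$, the Hermitian part of $PA(\lambda)|_{S^\perp}$ is at least $2^{-J-2}I$. So (5.2) is holomorphic there and has norm $O(4^J)$. Its Taylor polynomial of degree less than $d$ in each variable has error $O(4^J2^{-d})$ on the box.

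Interpolation on the tensor grid with $d$ Chebyshev nodes per axis has Lebesgue constant $O(\log^{k-1}d)$. Its error is therefore at most $\eta^2$ for some $d=O(\log(1/\eta))$.

The algorithm computes (5.2) for every node of every box and every $z$ in a basis of $S$. This takes $(2Jd)^{k-1}\dim S$ calls. The span $\mathcal V$ of the answers contains all values of the interpolants, so it contains an $\varepsilon$-approximate solution. The returned gradients determine every $c_i$ on $\mathcal V$. The algorithm outputs a minimizer of $f$ over $\Omega\cap\mathcal V$, which needs no further call. We have proved the following.

**Theorem 5.1.** *For every $m\ge2$ there is $C_2>0$ such that, in the model of Section 2, for all $q,r\ge1$ and $0<\varepsilon\le1/2$,*

$$N(m,q,r,\varepsilon)\le C_2\min\left\{r\log^{2m-2}(1/\varepsilon),\ q\log^{2m}(1/\varepsilon)\right\}.$$

Theorems 4.1 and 5.1 give (1.2). Taking $q=r-1$ in Theorem 4.1 gives the exact order for each rank.

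**Corollary 5.2.** *Let $m\ge2$, $2\le r<\infty$ and $0<\varepsilon\le\varepsilon_0$. In the model of Section 2, the relaxation complexity of* (QCQP) *with $\operatorname{rank}G\le r$ equals $r\log^{2m-2}(1/\varepsilon)$, up to factors depending only on $m$.*

**Remark 5.3.** The last step of the algorithm is a nonconvex problem, whose cost the model does not count. It has $m$ explicit constraints, and its dimension is bounded independently of $n$. The methods of [2, 7] are designed for problems of this kind.

## 6. Conclusion

For deterministic algorithms that access the constraints through the Dikin ellipsoid and convex subproblems, the bound (1.1) cannot be improved beyond the order $q\log^{2m-2}(1/\varepsilon)$ when $m\ge2$ is fixed and $\varepsilon$ is small. This order is attained when the objective has rank $O(q)$.

Three questions remain open. For objectives with arbitrarily many positive eigenvalues, we have only placed the exponent of $\log(1/\varepsilon)$ between $2m-2$ and $2m$. Our lower bound does not cover randomized algorithms. Finally, the proof requires $\log(1/\varepsilon)$ to be at least exponential in $m$, so it does not describe the case where $m$ is comparable to $\log(1/\varepsilon)$.
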